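# When Generalized Cross-validation Works for Normal and Varying Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized cross-validation (GCV), with no lower limit on the bandwidth, for two regression estimates: the Nadaraya–Watson estimate with the normal kernel on $\mathbb R^d$, and the inverse Gamma varying kernel estimate on $(0,\infty)$ with smoothing parameter $\alpha\ge1$. The model is $Y=m(X)+\sigma(X)e$, with $e$ independent of $X$ and $EY^2<\infty$. The loss is the average squared error at the design points. For constant $\sigma$, GCV is consistent for every design distribution and every regression function if and only if $e$ has no atoms. If $e$ is also sub-Gaussian, GCV satisfies an oracle inequality with leading constant one. When $e$ has no atoms and $\sigma^2$ varies by a factor of at most $\rho$, GCV is consistent for all designs with a density if and only if $\rho\le(1-2^{-1-d/2})^{-1}$, which is about $1.547$ for $d=1$. It is consistent for all design distributions if and only if $\rho=1$.

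**Keywords:** Generalized Cross-validation; Varying Kernel Regression; Universal Consistency; Oracle Inequality; Heteroscedasticity.

**AMS Subject Classification:** 62G08; 62G20

## 1. Introduction

In this paper we determine when generalized cross-validation selects a good smoothing parameter for the normal and the varying kernel regression estimates.

Asymmetric kernels were proposed for positive data in order to reduce boundary effects; see Chen (2000) and Mnatsakanov and Sarkisian (2012) (M-S). Koul and Song (2013) built a regression estimate from the M-S kernel and derived its large sample properties for nonrandom smoothing parameters. To implement it they adapted the GCV criterion of Craven and Wahba (1979), with no trimming of the design and no limit on the amount of undersmoothing. They left the theory of this selector open, and observed that selectors of this kind sometimes fail.

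The available theory avoids the situations in which failure could occur. Härdle, Hall and Marron (1988) treat kernel estimates with an equally spaced design and a restricted range of bandwidths. Li (1987) proves optimality of GCV for finite families of smoother matrices $W$ and identically distributed errors. He assumes that $n^{-1}\operatorname{tr}W$ stays away from one, and that certain inequalities hold between $\operatorname{tr}W$ and $\operatorname{tr}WW^T$. Li (1985, 1986) obtains consistency and optimality results, notably for ridge regression and splines, under conditions on the smoothers and the errors. Wahba and Wang (1995) show that GCV for splines can interpolate in small samples, and Andrews (1991) shows that its optimality does not generally survive heteroscedasticity. Recent work, such as Misiakiewicz and Saeed (2024) and Jahn and Kirilin (2025), concerns kernel ridge regression and inverse problems. For leave-one-out cross-validation, see Härdle and Marron (1985) and Azadkia (2019). To our knowledge, no necessary and sufficient condition for the consistency of GCV in kernel regression has been given.

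We give such conditions in the model $Y=m(X)+\sigma(X)e$ with $EY^2<\infty$, under average squared error loss. First, for constant variance, GCV needs no condition on the design or on the smoothness of $m$: it is consistent for all of them exactly when $e$ has no atoms. If $e$ is in addition sub-Gaussian, GCV is asymptotically optimal whenever the smallest attainable loss is of larger order than $\log n/n$. Secondly, for designs with a density and nonconstant variance, we compute the limit of the criterion at bandwidths of order $n^{-1/d}$. When $e$ has no atoms and $\sigma$ is bounded away from $0$ and $\infty$, this limit decides consistency, except in a boundary case. Thirdly, for errors without atoms, we find exactly how much the variance may vary if GCV is to be consistent for all designs with a density, or for all designs.

Several tools come from earlier work. The cone argument is that of Stone (1977). Azadkia (2019) combines it with the Hanson–Wright inequality for nearest neighbor estimates. The quantity $2\operatorname{tr}W-\operatorname{tr}WW^T$, which underlies our threshold, is the minimal penalty of Arlot and Bach (2009).

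## 2. Kernel Regression Estimation and GCV

Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample from the model $Y=m(X)+\sigma(X)e$, where $e$ is independent of $X$. For a positive covariate, the M-S kernel regression estimate is

$$\hat m(x)=\frac{\sum_jX_j^{-\alpha-2}\exp(-\alpha x/X_j)Y_j}{\sum_jX_j^{-\alpha-2}\exp(-\alpha x/X_j)},\qquad \alpha\ge1 .$$

We treat it together with the Nadaraya–Watson (N-W) estimate, using the following notation.

- **N-W estimate:** $U=X\in\mathbb R^d$, $\psi(s)=|s|^2/2$, and $k_h(s)=\exp\{-\psi(s)/h^2\}$ for $0<h<\infty$.
- **M-S estimate:** $d=1$, $U=\log X$, $\psi(s)=e^s-1-s$, and $k_h(s)=\exp\{2s-\psi(s)/h^2\}$ for $0<h=\alpha^{-1/2}\le1$.

In both cases the vector of fitted values is $W\mathbf Y$, where

$$K_{ij}=k_h(U_i-U_j),\qquad S_i=\sum_jK_{ij},\qquad W=(w_{ij}),\quad w_{ij}=K_{ij}/S_i .$$

We regard $m$ and $\sigma$ as functions of $U$. Write $\theta_i=m(U_i)$, $\sigma_i=\sigma(U_i)$, $\varepsilon_i=\sigma_ie_i$, $\|v\|_n^2=n^{-1}\sum v_i^2$ and $\tau(h)=n^{-1}\operatorname{tr}W$. The criterion and the loss are

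$$\mathrm{GCV}(h)=\frac{\|\mathbf Y-W\mathbf Y\|_n^2}{\{1-\tau(h)\}^2},\qquad \mathrm{ASE}(h)=\|W\mathbf Y-\theta\|_n^2 .$$

The infimum of GCV need not be attained, so $\hat h$ denotes any measurable choice with $\mathrm{GCV}(\hat h)\le\inf_h\mathrm{GCV}(h)+1/n$. We call GCV *consistent* if $\mathrm{ASE}(\hat h)\to_p0$.

The triangle inequality gives

$$\mathrm{ASE}(h)^{1/2}\ge\|\varepsilon\|_n-\mathrm{GCV}(h)^{1/2}.\tag{2.1}$$

Hence GCV is inconsistent as soon as one bandwidth keeps the criterion a fixed amount below the average error variance.

Section 3 states the results, Section 4 discusses the range of the search, and Section 5 contains the proofs. Limits are as $n\to\infty$ unless indicated otherwise, and "w.h.p." means with probability tending to one.

## 3. Large Sample Results for GCV

Every result below holds for both estimates. Assumption (A1) is in force throughout, and the others are used only where they are named.

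**(A1).** $Ee=0$, $Ee^2=1$, $Em^2(U)<\infty$, and $0<\bar\sigma^2:=E\sigma^2(U)<\infty$.

**(A2).** The distribution of $e$ has no atoms.

**(A3).** $0<\inf\sigma\le\sup\sigma<\infty$.

**(A4).** $U$ has a Lebesgue density $f$.

**(A5).** $E\exp(\delta e^2)<\infty$ for some $\delta>0$.

### 3.1. *Constant Variance*

**Theorem 3.1.** *Let $\sigma$ be constant.*

*(a) Under (A2), GCV is consistent for every distribution of $X$ and every $m$ satisfying (A1).*

*(b) If (A4) holds and $m$ is constant, then $\mathrm{ASE}(\hat h)$ converges in distribution to $\sigma^2Z$, where $Z$ is Bernoulli with mean $P(e_1=e_2)$. Thus (A2) is necessary in (a).*

*(c) If the search is restricted to $\{h:n-\operatorname{tr}W\ge4\log^2n\}$, then (a) holds without (A2).*

**Theorem 3.2.** *Let $\sigma$ be constant, assume (A2) and (A5), and put $\mathrm{ASE}^*=\inf_h\mathrm{ASE}(h)$. For every distribution of $X$ and every $m$ satisfying (A1), $\mathrm{ASE}^*\to_p0$ and, w.h.p.,*

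$$\mathrm{ASE}(\hat h)\le \mathrm{ASE}^*+C\Big\{(\mathrm{ASE}^*)^{4/3}+\Big(\frac{\mathrm{ASE}^*\log n}{n}\Big)^{1/2}+\frac{\log n}{n}\Big\},$$

*where $C$ depends only on $d$, $\sigma$ and the law of $e$. In particular, $\mathrm{ASE}(\hat h)/\mathrm{ASE}^*\to_p1$ whenever $n\,\mathrm{ASE}^*/\log n\to_p\infty$. With the restricted search of Theorem 3.1(c), (A2) may be omitted.*

The design may be unbounded, discrete or singular, and $m$ may be unbounded and discontinuous. Our tail condition (A5) is stronger than the moment condition of Li (1987). On the other hand, we assume nothing about the smoother matrices.

### 3.2. *Nonconstant Variance*

Let $\{\xi_j\}$ be a Poisson process of intensity $\nu$ on $\mathbb R^d$. Put $G_j=\exp(-|\xi_j|^2/2)$, $S=1+\sum_jG_j$, and

$$a(\nu)=E\frac1S,\qquad b(\nu)=E\frac{1+\sum_jG_j^2}{S^2}.$$

Under (A4), define for $z>0$

$$A(z)=Ea(zf(U)),\qquad \Phi(z)=\frac{E\big[\sigma^2(U)\{1-2a(zf(U))+b(zf(U))\}\big]}{\{1-A(z)\}^2}.$$

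We shall see that $\Phi(z)$ is the limit of $\mathrm{GCV}(h)$ when $nh^d=z$.

**Theorem 3.3.** *Assume (A4).*

*(a) If (A2) and (A3) hold and $\Phi(z)>\bar\sigma^2$ for all $z>0$, then GCV is consistent.*

*(b) If $\Phi(z)<\bar\sigma^2$ for some $z>0$, then $\mathrm{ASE}(\hat h)\ge\{\bar\sigma-\Phi(z)^{1/2}\}^2-o_p(1)$ and $n\hat h^d=O_p(1)$.*

The remaining case, in which the minimum of $\Phi$ is attained and equals $\bar\sigma^2$, is not decided here. Put

$$\gamma=2^{-d/2},\qquad \rho_d=\frac{2}{2-\gamma},$$

so that $\rho_1\approx1.547$, $\rho_2=4/3$ and $\rho_3\approx1.215$.

**Corollary 3.4.** *Assume (A4). GCV is inconsistent, for every $m$ satisfying (A1), in each of the following cases.*

*(a) The set $\{f>0\}$ has finite Lebesgue measure, and the Lebesgue average of $\sigma^2$ over it exceeds $\rho_d\bar\sigma^2$.*

*(b) $U$ is standard normal, and the upper limit as $T\to\infty$ of the Lebesgue average of $\sigma^2$ over $\{|u|\le T\}$ exceeds $\rho_d\bar\sigma^2$.*

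For example, with a standard log-normal design and error standard deviation $x^\beta$, the M-S estimate tuned by GCV is inconsistent for every $\beta\ne0$.

### 3.3. *Exact Thresholds for the Variance Ratio*

For $\rho\ge1$, let $\mathcal M_\rho$ be the class of models satisfying (A1)–(A3) and $\sup\sigma^2\le\rho\inf\sigma^2$.

**Theorem 3.5.**

*(a) GCV is consistent for every model in $\mathcal M_\rho$ that satisfies (A4) if and only if $\rho\le\rho_d$.*

*(b) GCV is consistent for every model in $\mathcal M_\rho$ if and only if $\rho=1$.*

## 4. Selection of the Search Range

The simulation models of Koul and Song (2013) have a log-normal design, square integrable regression functions and normal errors of constant variance. Theorem 3.2 applies to them, for both estimates. Departures from that setting produce two different kinds of failure.

The failure caused by atoms occurs as $h\to0$, where the criterion sees only the two closest design points. It also affects discrete responses. Suppose that $Y$ is binary, (A4) holds and $m$ is uniformly continuous in $u$. The two closest points then have equal responses with probability at least $1/2-o(1)$, because $pq+(1-p)(1-q)\ge\{1-(p-q)^2\}/2$. On that event $\inf_h\mathrm{GCV}(h)=0$, as in the proof of Theorem 3.1(b). For constant variance, Theorem 3.1(c) shows that keeping $4\log^2n$ residual degrees of freedom is a sufficient remedy.

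The failure caused by nonconstant variance cannot be removed in this way. The proof of Corollary 3.4 gives $\Phi(z)<\bar\sigma^2$ for arbitrarily large $z$, and $A(z)\to0$ as $z\to\infty$. Inconsistency therefore persists under any restriction $\operatorname{tr}W\le\tau_0n$ with fixed $\tau_0>0$.

## 5. Proofs of Main Results

Positive constants $c,C$ may change from line to line. They depend only on $d$ in (5.1)–(5.3) and in Lemma 5.1. Elsewhere they may depend on the model, unless stated otherwise.

Put $L=I-W$ and $\ell_i=1-w_{ii}$. Let $P$ be the leave-one-out matrix, with $P_{ii}=0$ and $P_{ij}=K_{ij}/(S_i-1)$ for $j\neq i$. Then $L=\operatorname{diag}(\ell_i)(I-P)$. Define

$$\omega(h)=\frac1n\sum_{i,j}w_{ij}^2,\qquad V(h)=\frac1n\sum_{i,j}\sigma_j^2L_{ij}^2,\qquad R(h)=\|L\theta\|_n^2+\frac1n\sum_{i,j}\sigma_j^2w_{ij}^2 .$$

For both kernels, $\log k_h$ is concave, $k_h(0)=1$, and

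$$k_h(s)\le Ce^{-|s|/h},\qquad h^{-2}\psi(s)k_h(s)\le Ce^{-|s|/(2h)},\qquad \min_{|s|\le8h}k_h(s)\ge c.\tag{5.1}$$

Moreover,

$$e^{-|s|^2/h^2}\le k_h(s)\le e^{-|s|^2/(4h^2)}\qquad\text{if } 8h\le|s|\le1.\tag{5.2}$$

For the M-S kernel these bounds follow from $h\le1$ and three elementary facts: $\psi(s)\ge s^2/2$ for $s\ge0$; $\psi(s)\ge s^2/(2+|s|)$ for $s\le0$; and $s^2/3\le\psi(s)\le3s^2/4$ for $|s|\le1$. By concavity, if $8h\le r\le1/4$, then

$$k_h(s)\ge e^{-r^2/h^2}\ \text{ for }|s|\le r,\qquad k_h(s)\le e^{-r|s|/h^2}\ \text{ for }|s|\ge4r.\tag{5.3}$$

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013), combined with the tail bound for sub-Gaussian sums. Let $\zeta$ have independent centered coordinates with bounded sub-Gaussian norms. Let $B$ be a matrix of bounded operator norm and $y$ a vector. Then, with probability at least $1-4e^{-t}$,

$$|\zeta^TB\zeta+y^T\zeta-E\zeta^TB\zeta|\le C\big[\{t(\|B\|_F^2+\|y\|^2)\}^{1/2}+t\big],\tag{5.4}$$

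where $C$ depends only on the two bounds. It is always applied conditionally on the design.

Partition $\mathbb R^d$ into congruent cubes of diameter $h$, called cells. Let $n_i$ be the number of design points in the cell of $U_i$, and let $M$ be the number of occupied cells. By (5.1), $S_i-1\ge c(n_i-1)$ and $S_i\ge cn_i$.

**Lemma 5.1.** *The following hold for every design and every $h$.*

*(a) The column sums and operator norms of $P$ and $W$ are at most $C$.*

*(b) $c\tau^{3/2}\le\omega\le C\tau$ and $\tau\le CM/n$.*

*(c) $\sum_{i,j}|\partial w_{ij}/\partial\log h|\le Cn$.*

*(d) The family $\{(W,P)\}$, indexed by $h$, has an $n^{-3}$-net of size at most $Cn^5$ in the entrywise $\ell^1$ norm.*

**Proof of Lemma 5.1.** (a) Fix $j$. A cell containing at least two points contributes at most $C\sup k_h(u-U_j)$ to $\sum_iP_{ij}$, the supremum being over $u$ in the cell. These contributions have a bounded sum by (5.1).

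For the points that are alone in their cells, cover $\mathbb R^d$ by finitely many cones within which any two vectors have cosine at least $3/4$. List the vectors $U_i-U_j$ in one cone as $s_1,s_2,\dots$, in order of increasing length. For $t\ge2$, the $t$-th point has $P_{ij}\le k_h(s_t)/k_h(s_t-s_{t-1})$.

For the normal kernel this ratio is at most $k_h(s_{t-1})^{1/2}$, because $|s_t-s_{t-1}|^2\le|s_t|^2-|s_{t-1}|^2/2$. For the M-S kernel it is at most $k_h(s_{t-1})$, by concavity. The points lie in distinct cells, so the sum over $t$ is bounded. This bounds the column sums of $P$, and hence those of $W$. Both matrices are stochastic, so the Schur test bounds their norms.

(b) The upper bounds follow from $w_{ij}\le Cw_{ii}$ and $w_{ii}\le C/n_i$. Since $\sum_i1/n_i=M$, the Cauchy–Schwarz inequality gives

$$n\omega\ge c\sum_in_iw_{ii}^2\ge c(n\tau)^2/M.$$

Let $I$ contain one index from each occupied cell. Then $\sum_{i\in I}S_i\le Cn$ by (5.1), so that $M^2\le\sum_{i\in I}S_i^{-1}\sum_{i\in I}S_i\le Cn^2\tau$. The lower bound follows.

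(c) Differentiation and (5.1) give

$$\sum_j\Big|\frac{\partial w_{ij}}{\partial\log h}\Big|\le\frac{4}{h^2}\sum_jw_{ij}\psi(U_i-U_j)\le\frac C{n_i}\sum_je^{-|U_i-U_j|/(2h)}.$$

For each $j$, sum over $i$ cell by cell.

(d) Each entry of $W$, and each off-diagonal entry of $P$, is a log-concave function of $h^{-2}$ with values in $[0,1]$. Its total variation is therefore at most $2$. Hence the curve $(W,P)$ has length at most $4n^2$. □

**Lemma 5.2.** *Put $h_n=n^{-1/(2d)}$.*

*(a) $\sup_h\big|\|L\mathbf Y\|_n^2-\|L\theta\|_n^2-V\big|\to_p0$ and $\sup_h|\mathrm{ASE}-R|\to_p0$.*

*(b) $\sup_{h\le h_n}\|L\theta\|_n\to_p0$.*

*(c) For each $\tau_0>0$ there is $z_1$ such that, w.h.p., $\tau(h)<\tau_0$ whenever $nh^d\ge z_1$.*

**Proof of Lemma 5.2.** (a) For bounded errors, apply (5.4) with $t=6\log n$ on the net of Lemma 5.1(d), noting that $\|\theta\|_n=O_p(1)$. In general, truncate $\sigma$ and $e$, and recenter the latter. The discarded part of $\varepsilon$ has arbitrarily small second moment. By Lemma 5.1(a), its effect on each expression in (a) is small, uniformly in $h$.

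(b) The weights $w_{ij}$ with $|U_i-U_j|>\delta$ have row sums at most $Cne^{-\delta/h}$. This proves the claim for bounded uniformly continuous $m$. Such functions are dense in $L^2$ of the law of $U$, and $\|L\|\le C$.

(c) For a fixed ball $B$, we have $M\le\#\{i:U_i\notin B\}+C_B(1+h^{-d})$. Take $B$ large and use Lemma 5.1(b). □

Let $N(r)$ be the number of indices $i$ such that $|U_i-U_j|\le r$ for some $j\ne i$.

**Lemma 5.3.** *There are constants $C_0\geq 2$ and $C_1$ such that, w.h.p.,*

$$\sup_r|N(r)-EN(r)|\le C\sqrt{n\log n},\qquad N(C_1n^{-1/d})\ge n/2,$$

$$N(2r)\le C_0N(r)+\sqrt n\log n\quad\text{for all }r>0.\tag{5.5}$$

**Proof of Lemma 5.3.** A ball of radius $r$ contains boundedly many points that are mutually more than $r$ apart. Thus moving one design point changes $N(r)$ by at most $C$. Apply the bounded differences inequality (McDiarmid 1989) to $N(r)$ and $N(r-)$ at the at most $n+1$ radii where $EN$ first reaches an integer. Monotonicity then gives the first claim.

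Some fixed ball contains at least $3n/4$ of the points w.h.p. For small $r$, at most $Cr^{-d}$ of them have no neighbor within distance $r$. This gives the second claim.

Let $\mu$ be the law of $U$. Up to absolute factors, $EN(r)/n$ equals $E\min\{1,n\mu(B(U,r))\}$. Let $p_I$ be the probabilities of the cubes in a grid of diameter $r$, and put $\Sigma=\sum_Ip_I\min(1,np_I)$. Then $EN(r)\ge cn\Sigma$. Also,

$$EN(2r)\le Cn\sum_{\operatorname{dist}(I,J)\le2r}p_I\min(1,np_J)\le Cn\Sigma,$$

because each summand is at most $p_I\min(1,np_I)+p_J\min(1,np_J)$. Together with the first claim, this proves (5.5). □

The next lemma handles bandwidths near interpolation, where both the numerator and the denominator of GCV tend to zero. Let $(i_0,j_0)$ be a closest pair among the $U_i$, with ties broken by index. Put

$$r_0=|U_{i_0}-U_{j_0}|,\qquad \eta=|Y_{i_0}-Y_{j_0}|,\qquad \Omega_n=\{\eta\ge n^{-1/5}\}.$$

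**Lemma 5.4.** *Assume (A3). For each $B_0>0$ there is $\epsilon>0$ such that the following holds w.h.p. Every $h$ with $N(h)<\epsilon n$ satisfies $\mathrm{GCV}(h)\ge B_0$, provided that $\Omega_n$ occurs or $\sum_i\ell_i\ge4\log^2n$.*

**Proof of Lemma 5.4.** We work on the event of Lemma 5.3. Since $EY^2<\infty$, we may also assume that $\max_i|Y_i|\le\sqrt n$. Note that $\mathrm{GCV}=n\|L\mathbf Y\|^2/(\sum\ell_i)^2$, and put $\lambda=\max_i\ell_i\le1$.

For $8h\le r\le1/4$, let $H_r$ be the set of indices counted by $N(4r)$. A point outside $H_r$ is more than $4r$ away from every other point. Fixing $j$ and summing (5.3) over $i$ gives

$$\sum_{i\notin H_r}\sum_{j\ne i}(K_{ij}+K_{ji})\le Cne^{-4r^2/h^2}.\tag{5.6}$$

*Case 1: $\sum\ell_i\ge4\lambda\log^2n$.* Order the $\ell_i$ as $\ell_{(1)}\ge\dots\ge\ell_{(n)}$, breaking ties by index. We first show that, w.h.p., for all $h$,

$$\|L\mathbf Y\|^2\ge c\sum_{j\ge\log^2n}\ell_{(j)}^2.\tag{5.7}$$

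As a function of $h^{-2}$, each difference $S_i-S_j$ is an exponential sum with at most $2n$ terms. It either vanishes identically or has fewer than $2n$ zeros. Hence only $O(n^3)$ orderings occur, with $O(n^4)$ initial segments in all.

Fix such a segment $H$ with $|H|\ge\log^2n$, and fix a matrix $P$ in the net. Choose $T$ so that $P(|e|\le T)\ge1/2$ and $e$ is nondegenerate given $|e|\le T$. Except with probability $e^{-c|H|}$, at least $|H|/4$ indices in $H$ have $|e_i|\le T$. Condition on the set of indices with $|e_i|>T$ and on their errors. The remaining errors are independent and bounded.

The diagonal entries of $I-P$ equal one, so $\sum_{i\in H}\{(I-P)\mathbf Y\}_i^2$ has conditional mean at least $c|H|$. By (5.4), with $t$ a small multiple of $|H|$, it exceeds half of that mean except with probability $4e^{-c|H|}$. A union bound and the accuracy of the net show that, w.h.p., this sum is at least $c|H|$ for all such $H$ and all $h$. Summation by parts gives (5.7).

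Now fix $\delta\in(0,1/2)$, and let $r$ be the smallest radius with $N(r)\ge\delta n$. Then $r\le C_1n^{-1/d}$. For an integer $J\ge3$, put $\epsilon=\delta C_0^{-J}/2$. If $N(h)<\epsilon n$, then (5.5) gives $r>2^Jh$ for large $n$. Since $N(r/2)<\delta n$, it also gives $|H_r|\le2C_0^3\delta n$.

By (5.3), $\sum\ell_i\ge\delta ne^{-r^2/h^2}/2$. By (5.6), if $J=J(\delta)$ is large, the indices in $H_r$ carry at least half of $\sum\ell_i$. Those among them of rank at least $\log^2n$ carry at least a quarter. Thus (5.7) and the Cauchy–Schwarz inequality yield

$$\mathrm{GCV}(h)\ge\frac{cn}{16|H_r|}\ge\frac{c}{32C_0^3\delta}.$$

The constant $c$ does not depend on $\delta$, so this exceeds $B_0$ for small $\delta$.

*Case 2: $\sum\ell_i<4\lambda\log^2n$.* In this case we may assume that $\Omega_n$ occurs. Since $N(h)<n/2$, both $h$ and $r_0$ are at most $C_1n^{-1/d}$. Every index counted by $N(h)$ has $\ell_i\ge c$. Hence $N(h)\le C\log^2n$, and so $\max_iS_i\le C\log^2n$.

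Put $r=\max(r_0,h\log n)$, $H=H_r$ and $\kappa=\max(K_{i_0j_0},K_{j_0i_0})$. Apply (5.5) $O(\log\log n)$ times, starting from $N(h)$ or from $N(r_0/2)=0$. This gives

$$|H|\le\sqrt n(\log n)^C.$$

We also have $\lambda\le C\kappa$. This follows from (5.1) if $r_0\le8h$. Otherwise the points are $r_0$-separated, $\kappa\le e^{-16}$ by (5.2), and concavity gives $k_h(s)\le\kappa^{|s|/r_0}$ for $|s|\ge r_0$. Therefore $S_i-1\le C\kappa$.

Finally, $\kappa\ge e^{-r^2/h^2}$, so the right side of (5.6) is at most $\kappa n^{-3}$ for large $n$.

Let $D_i=\sum_jK_{ij}(Y_i-Y_j)=S_i(L\mathbf Y)_i$. We claim that, for large $n$,

$$\sum_{i\in H}|D_i|\ge\kappa(\eta/2-n^{-1/4}).\tag{5.8}$$

Given (5.8), the Cauchy–Schwarz inequality and the preceding bounds show that $\mathrm{GCV}(h)\ge n^{1/10}(\log n)^{-C}$ on $\Omega_n$. This proves the lemma.

To prove (5.8), suppose that $Y_{i_0}>Y_{j_0}$, and let $B=\{i\in H:Y_i\ge Y_{i_0}\}$. Then

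$$\sum_{i\in B}D_i=\frac12\sum_{i,j\in B}(K_{ij}-K_{ji})(Y_i-Y_j)+\sum_{i\in B,\,j\notin B}K_{ij}(Y_i-Y_j).\tag{5.9}$$

The last sum is at least $K_{i_0j_0}\eta-2\kappa n^{-5/2}$, because its terms with $j\in H$ are nonnegative. For the normal kernel the first sum vanishes, and (5.8) follows.

For the M-S kernel,

$$\log k_h(s)-\log k_h(-s)=4s-2h^{-2}(\sinh s-s).\tag{5.10}$$

Suppose first that $r_0\le h\log n$. Since $h\le C_1/n$, the right side of (5.10) is $O(n^{-1}\log^3n)$ for $|s|\le4r$. Pairs more than $4r$ apart have $K_{ij}\le\kappa n^{-5}$ by (5.3). Also, $\sum_{i\ne j}K_{ij}=\sum_iS_i\ell_i\le C\kappa\log^4n$. Hence the first sum in (5.9) is $O(\kappa n^{-1/2}\log^7n)$, while $K_{i_0j_0}\ge\kappa/2$. This gives (5.8).

Suppose next that $r_0>h\log n$. Relabel the points in increasing order, so that the closest pair is $(i_0,i_0+1)$. By (5.10) and $\sinh s-s\ge s^3/6$, we have $K_{i+1,i}\le K_{i,i+1}$ for every $i$. Nonadjacent pairs have $K_{ij}\le\kappa^2$, and $\kappa\le\exp(-\log^2n/4)$. Put $F_i=K_{i,i+1}|Y_{i+1}-Y_i|$ and $F_0=0$. The definition of $D_i$ gives

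$$F_i\le F_{i-1}+|D_i|+2n^{3/2}\kappa^2.$$

Sum this over the longest run of consecutive indices in $H$ that ends at $i_0$. The term $F$ just before the run is at most $2\kappa n^{-5/2}$ by (5.6), and $F_{i_0}=\kappa\eta$. This again gives (5.8). □

**Lemma 5.5.** *Assume (A3). Suppose that for all $\epsilon,\tau_0>0$ there is $c>0$ such that, w.h.p.,*

$$V(h)\ge(\bar\sigma^2+c)\{1-\tau(h)\}^2\quad\text{whenever }N(h)\ge\epsilon n\text{ and }\tau(h)\ge\tau_0.\tag{5.11}$$

*Then $\{R(\hat h)+\mathrm{ASE}(\hat h)\}1_{\Omega_n}\to_p0$. The indicator may be omitted under (A2), or if the search is restricted as in Theorem 3.1(c).*

**Proof of Lemma 5.5.** By Lemma 5.1(b), $|V-n^{-1}\sum\sigma_j^2|\le C\tau$. Lemma 5.2 then gives $\mathrm{GCV}(h_n)\to_p\bar\sigma^2$, and $h_n$ belongs to the restricted range w.h.p. Hence $\mathrm{GCV}(\hat h)\le\bar\sigma^2+o_p(1)$.

Work on $\Omega_n$, or with the restricted search. Lemma 5.4 with $B_0=\bar\sigma^2+1$ gives $N(\hat h)\ge\epsilon n$ w.h.p., and so $1-\tau(\hat h)\ge c\epsilon$. By Lemma 5.2(a), at $h=\hat h$,

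$$\mathrm{GCV}=\frac{V+\|L\theta\|_n^2}{(1-\tau)^2}+o_p(1).$$

Condition (5.11) now forces $\tau(\hat h)\to_p0$. It follows that $V\to_p\bar\sigma^2$ and $\|L\theta\|_n\to_p0$ at $\hat h$. Thus $R(\hat h)$ and $\mathrm{ASE}(\hat h)$ tend to zero in probability.

Under (A2), the distribution function of $e$ is uniformly continuous. Conditioning on the design and on $e_{j_0}$ shows that $P(\Omega_n)\to1$. □

**Proof of Theorem 3.1.** For constant $\sigma$,

$$\frac V{\sigma^2}-(1-\tau)^2=\frac1n\sum_i\Big\{(w_{ii}-\tau)^2+\sum_{j\ne i}w_{ij}^2\Big\}.$$

If $i$ is counted by $N(h)$, its summand is at least $(w_{ii}-\tau)^2+cw_{ii}^2\ge c'\tau^2$. This proves (5.11), and Lemma 5.5 gives (a) and (c).

For (b), the closest pair is almost surely unique. For a fixed sample, the entries $K_{ij}$ of all other pairs are $o(\max(K_{i_0j_0},K_{j_0i_0}))$ as $h\to0$. For the M-S kernel this uses $\psi(s)\ge\psi(-|s|)$. Consequently, if $\eta=0$, then $\mathrm{GCV}(h)\to0$ as $h\to0$. On that event $\|L\mathbf Y\|_n^2\le1/n$ at $\hat h$, and $\mathrm{ASE}(\hat h)=\sigma^2+o_p(1)$.

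On $\Omega_n$, Lemma 5.5 gives $\mathrm{ASE}(\hat h)=o_p(1)$. Since $\eta$ has the law of $\sigma|e_1-e_2|$, we have $P(\eta=0)=P(e_1=e_2)$ and $P(0<\eta<n^{-1/5})\to0$. □

**Proof of Theorem 3.2.** In this proof the constants depend only on $d$, $\sigma$ and the law of $e$. Put

$$\Delta(x)=\Big(\frac{x\log n}{n}\Big)^{1/2}+\frac{\log n}{n},\qquad \hat\sigma^2=\|\varepsilon\|_n^2,\qquad \Gamma=\frac1n\varepsilon^T(W\mathbf Y-\theta)-\sigma^2\tau.$$

Apply (5.4) with $t=6\log n$ on the net, and use $\|\theta\|+\|\mathbf Y\|\le n$ w.h.p. to pass to all $h$. Then, w.h.p., for all $h$,

$$|\mathrm{ASE}-R|+|\Gamma|\le C\Delta(R),\qquad|\hat\sigma^2-\sigma^2|\le C(\log n/n)^{1/2}.\tag{5.12}$$

Expanding the residual sum of squares gives

$$\mathrm{GCV}-\hat\sigma^2=\frac{\mathrm{ASE}-2\Gamma+2\tau(\hat\sigma^2-\sigma^2)-\hat\sigma^2\tau^2}{(1-\tau)^2}.$$

By Lemma 5.1(b), $\tau\le CR^{2/3}$. Hence, whenever $R\le c$,

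$$|\mathrm{GCV}-\hat\sigma^2-R|\le C\{R^{4/3}+\Delta(R)\}.\tag{5.13}$$

Lemma 5.5 gives $R(\hat h)\to_p0$, and so $R^*=\inf_hR(h)\to_p0$. Apply (5.13) at $\hat h$ and at near-minimizers of $R$, which also lie in the restricted range w.h.p. Absorbing the error terms gives first $R(\hat h)\le4R^*+C\log n/n$, and then

$$R(\hat h)\le R^*+C\{(R^*)^{4/3}+\Delta(R^*)\}.$$

Finally, (5.12) gives $R^*\le\mathrm{ASE}^*+C\Delta(\mathrm{ASE}^*)$ and $\mathrm{ASE}(\hat h)\le R(\hat h)+C\Delta(R(\hat h))$. The theorem follows. □

**Proof of Theorem 3.3.** Let $nh^d=z$. We first show that

$$\tau(h)\to_pA(z),\qquad V(h)\to_p\Phi(z)\{1-A(z)\}^2.\tag{5.14}$$

At a Lebesgue point $u$ of $f$, the points $(U_j-u)/h$ converge to a Poisson process of intensity $zf(u)$. At two distinct Lebesgue points the limits are independent. Also, $k_h(hv)\to e^{-|v|^2/2}$ locally uniformly. By (5.1), the expected total kernel weight at $u$ of the points with $|U_j-u|>Th$ is at most $C_uz\sum_{t\ge T}t^de^{-t}$.

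Convergence of the first two moments now gives, for bounded $g$,

$$\frac1n\sum_ig(U_i)w_{ii}\to_pE\{g(U)a(zf(U))\},\qquad\frac1n\sum_{i,j}g(U_i)w_{ij}^2\to_pE\{g(U)b(zf(U))\}.$$

If $\sigma^2$ is bounded and uniformly continuous, we may replace $\sigma_j^2$ by $\sigma_i^2$ in $V$, as in Lemma 5.2(b), and (5.14) follows. The general case follows by $L^1$ approximation, because the column sums of $(L_{ij}^2)$ are bounded. With Lemma 5.2, we obtain $\mathrm{GCV}(h)\to_p\Phi(z)$.

(a) By Lebesgue differentiation and Lemma 5.3,

$$N((z/n)^{1/d})/n\to_pE[1-\exp\{-zv_df(U)\}],$$

where $v_d$ is the volume of the unit ball. This limit tends to zero as $z\to0$. Together with Lemma 5.2(c), this confines the bandwidths in (5.11), w.h.p., to a range $0<z_0\le nh^d\le z_1<\infty$.

By Lemma 5.1(c) and (A3), $\tau$ and $V$ are Lipschitz in $\log h$, uniformly in $n$. Hence (5.14) holds uniformly on $[z_0,z_1]$, and $\Phi$ is continuous. Therefore (5.11) holds, and Lemma 5.5 applies.

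(b) The bound on the loss follows from (2.1). Moreover, for any $T>0$, uniformly in $h$,

$$\mathrm{GCV}\ge V-o_p(1)\ge\bar\sigma^2-2T\tau-2E[\sigma^2(U)1\{\sigma^2(U)>T\}]-o_p(1).$$

Taking $T$ large shows that $\tau(\hat h)$ stays above a positive constant w.h.p. Lemma 5.2(c) then gives $n\hat h^d=O_p(1)$. □

**Proof of Corollary 3.4.** The variable $S$ is at least a constant multiple of one plus the number of Poisson points in the unit ball. Hence $\nu/S$ is bounded in $L^2$, and $b(\nu)\le a(\nu)\le\min(1,C/\nu)$. By the law of large numbers, as $\nu\to\infty$,

$$\nu a(\nu)\to(2\pi)^{-d/2},\qquad \nu b(\nu)\to\gamma(2\pi)^{-d/2}.$$

Write $\nu=zf(u)$. Since $(1-A)^2\ge1-2A$, we have $\Phi(z)<\bar\sigma^2$ whenever

$$\int\sigma^2(u)\,\nu\{2a(\nu)-b(\nu)\}\,du>2\bar\sigma^2\int\nu a(\nu)\,du.\tag{5.15}$$

In case (a), let $z\to\infty$. Fatou's lemma on the left and dominated convergence on the right give (5.15).

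In case (b), put $T=(2\log z)^{1/2}-1$. Then $\nu\to\infty$ uniformly on $\{|u|\le T\}$. The complement of this ball contributes $O(T^{d-1})$ to the right side and a nonnegative amount to the left side. Thus (5.15) holds for arbitrarily large $z$.

In both cases Theorem 3.3(b) applies. □

The constant $\rho_d$ has so far appeared only in the limit $z\to\infty$. The following inequality shows that no finite $z$ produces a smaller threshold.

**Lemma 5.6.** *For all $\nu>0$ and $A\ge0$, with $a=a(\nu)$ and $b=b(\nu)$,*

$$b-2aA+A^2>\max\{0,\ \gamma(1-A)(a-A)\}.$$

**Proof of Lemma 5.6.** We prove the two bounds

$$b>a^2+\frac\gamma4a(1-a),\qquad b>\gamma a+\frac{1-\gamma}4a^2.\tag{5.16}$$

Let $G(x)=e^{-|x|^2/2}$, so that $\int G^2=\gamma\int G$. By the Mecke formula for Poisson processes,

$$1-a=\nu\int E\frac G{S+G}\le\nu a\int G,\qquad b-ES^{-2}=\nu\int E\frac{G^2}{(S+G)^2}\ge\frac\nu4ES^{-2}\int G^2.$$

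Since $ES^{-2}>a^2$, the first bound in (5.16) follows.

For the second bound, put $\Psi(t)=\int(1-e^{-tG})$ and $\mathcal E(t)=Ee^{-tS}=e^{-t-\nu\Psi(t)}$. Let $\mu(t)$ be the mean of $G$ under the probability measure proportional to $Ge^{-tG}dx$, and put $y=1-\mu$. Then $\mu(0)=\gamma$, and $y'(t)$ is the variance of $G$ under that measure. The Mecke formula and integration by parts give

$$b=\int_0^\infty t(1+\nu\mu\Psi')\mathcal E\,dt=\int_0^\infty\big[\gamma+ty-\{y-y(0)\}-ty'\big]\mathcal E\,dt.\tag{5.17}$$

We claim that $y'\le3y/8$. Under the measure above, $G$ has density proportional to $e^{-tg}\{\log(1/g)\}^{d/2-1}$ on $(0,1)$.

For $d\ge2$ this density is nonincreasing, so it is a mixture of uniform densities on intervals $(0,v)$ with $v\le1$. Thus $EG^2\le2\mu/3$ and $y'\le1/9$. Since $y\ge1/2$, the claim holds.

For $d=1$, the variable $1-G$ has density $p(x)\propto e^{tx}x^{-1/2}\Lambda(x)^{-1/2}$, where

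$$\Lambda(x)=-\frac{\log(1-x)}{x}=\int_0^1\frac{dv}{1-vx}$$

is log-convex. Let $q$ be the Beta density with parameters $4y\mu/3\le1/3$ and $4\mu^2/3\le2/3$. It has the same mean $y$ as $p$, and $p/q$ is log-concave. Hence $p\ge q$ on some interval $[x_1,x_2]$ and $p\le q$ outside it, so that $\int(x-x_1)(x-x_2)(p-q)\le0$. The variance of $p$ is therefore at most that of $q$:

$$y'\le\frac{y\mu}{1+4\mu/3}\le\frac{3y}8,$$

where we used $\mu\le2^{-1/2}<3/4$. This proves the claim.

Since $y$ is increasing, the claim also gives $y-y(0)\le3ty/8$. The bracket in (5.17) is thus at least $\gamma+t(1-\gamma)/4$. As $\int\mathcal E\,dt=a$ and $\int t\mathcal E\,dt=ES^{-2}>a^2$, the second bound in (5.16) follows.

Now $b>a^2$ gives $b-2aA+A^2>0$. It remains to show that $b>\phi(A)$, where

$$\phi(A)=\gamma a+\{(2-\gamma)a-\gamma\}A-(1-\gamma)A^2.$$

If $a\le\gamma$, then

$$\phi(A)\le\gamma a+(1-\gamma)(aA-A^2)\le\gamma a+\frac{1-\gamma}4a^2<b.$$

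If $a>\gamma$, maximizing over all real $A$ gives

$$\phi(A)\le a^2+\frac{\gamma^2(1-a)^2}{4(1-\gamma)}\le a^2+\frac\gamma4a(1-a)<b.\qquad\square$$

**Proof of Theorem 3.5.** (a) Suppose that $\rho\le\rho_d$. After rescaling, $1\le\sigma^2\le\rho_d$. Fix $z$, and write $A=A(z)$, $a=a(zf(U))$ and $b=b(zf(U))$. We have the identity

$$1-2a+b-(1-A)^2=(b-2aA+A^2)+2(1-A)(A-a).$$

By Lemma 5.6 and $\rho_d(2-\gamma)=2$, the inequality

$$v\{1-2a+b-(1-A)^2\}>2(1-A)(A-a)$$

holds for $v=1$ and for $v=\rho_d$. By linearity it holds for $v=\sigma^2(U)$. Its right side has mean zero, so $\Phi(z)>\bar\sigma^2$. Theorem 3.3(a) gives consistency.

Suppose that $\rho>\rho_d$. Let $f$ be positive exactly on the unit cube, with almost all of its mass on a subcube of very small volume. Take $\sigma^2=1$ on that subcube and $\sigma^2=\rho$ elsewhere. Then $\bar\sigma^2$ is close to $1$, while the Lebesgue average of $\sigma^2$ is close to $\rho$. Corollary 3.4(a) gives inconsistency.

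(b) The case $\rho=1$ is Theorem 3.1(a). Let $\rho>1$, and choose $q,\epsilon\in(0,1)$ such that

$$\rho(2-\epsilon)>2\{1+q(\rho-1)\}.\tag{5.18}$$

For a finite measure $Q$ on $\mathbb R$, with $G(v)=e^{-v^2/2}$, put

$$T_1(Q)=\int\frac{dQ}{G*Q},\qquad T_2(Q)=\int\frac{G^2*Q}{(G*Q)^2}\,dQ.$$

Take $dQ=e^{\beta v}dv$ on $[0,T]$. For fixed $\beta$, the two integrands with respect to $dv$ are bounded uniformly in $T$. Far from the endpoints they approach $(2\pi)^{-1/2}e^{-\beta^2/2}$ and $(4\pi)^{-1/2}e^{-3\beta^2/4}$. Thus $T_2/T_1\to2^{-1/2}e^{-\beta^2/4}$ as $T\to\infty$. Choose $\beta$ and $T$ so that $T_2/T_1<\epsilon$.

Both functionals are unchanged when $Q$ is multiplied by a constant, and both are weakly continuous on probability measures on $[0,T]$. We may therefore replace $Q$ by the uniform distribution on distinct points $v_1,\dots,v_J$, keeping $T_2/T_1<\epsilon$.

Let $Z_1,Z_2,\dots$ be independent with this law, and put $\delta_t=\delta^{t^2}$ for a sufficiently small $\delta>0$. Define the design as follows. With probability $q$, $U$ is the point $\sum_{t\ge1}\delta_tZ_t$ on the first coordinate axis, and $\sigma^2=\rho$. With probability $1-q$, $U$ equals a fixed point outside the support of this series, and $\sigma^2=1$. Take $m=0$ and any $e$ satisfying (A1) and (A2). Then $\bar\sigma^2=1+q(\rho-1)$.

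Fix $\nu>0$, and let $t\to\infty$ with $n=\lfloor\nu J^t/q\rfloor$ and $h=\delta_t$. The values of $Z_1,\dots,Z_{t-1}$ determine $J^{t-1}$ groups. Distinct groups are at least $c\delta_{t-1}$ apart, so their interactions are negligible by (5.1). Within a group, up to translation, the observations lie at $hv_j+o(h)$. The counts at these sites are asymptotically independent Poisson variables $N_j$ with mean $\nu$.

Put $T_l^\nu=ET_l(Q_\nu)$ for $l=1,2$, where $Q_\nu$ has mass $N_j$ at $v_j$, and $T_l(0)=0$. The contributions of each group to $\operatorname{tr}W$ and $\operatorname{tr}WW^T$ are bounded, and those of two groups are asymptotically independent. The atom contributes $O(1)$ to both traces. Hence

$$\tau\to_p\tau_\nu=\frac{qT_1^\nu}{\nu J},\qquad V\to_p\bar\sigma^2-\rho\tau_\nu\Big(2-\frac{T_2^\nu}{T_1^\nu}\Big).$$

As $\nu\to\infty$, bounded convergence gives $T_l^\nu\to T_l(Q)$. Fix $\nu$ so large that $T_2^\nu/T_1^\nu<\epsilon$ and $0<\tau_\nu<1$. By (5.18), the limit of $V$ is less than $\bar\sigma^2(1-2\tau_\nu)$, and hence less than $\bar\sigma^2(1-\tau_\nu)^2$.

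Lemma 5.2(a) now shows that $\mathrm{GCV}(\delta_t)$ converges in probability to a number below $\bar\sigma^2$. By (2.1), $\mathrm{ASE}(\hat h)$ stays away from zero along these sample sizes, so GCV is inconsistent. □
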